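\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bQ}{\mathbf Q}

\title{A Short Convergence Proof for Q-Learning with Exact Policy Evaluation in Stochastic Linear Quadratic Problems with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability and convergence theorems of Zhang, Li, Li and Xu for on-policy and off-policy Q-learning in infinite-horizon stochastic linear quadratic control with regime switching. As in their work, the running cost is positive definite, an initial stabilizer is given, and policy evaluation is exact. The tools are It\^o's formula for a quadratic form, one completed square and a dimension count. Neither the coupled Lyapunov theorem nor a Riccati verification theorem is invoked. In the on-policy case the Q-matrices are formed from the evaluated cost, since the on-policy identity alone does not determine them. In the off-policy case, for behavior controls of finite cost, the learning identity is rewritten as the integral of a Bellman residual. It therefore determines the Q-matrices if and only if the data satisfy a rank condition that does not involve the stabilizer being evaluated. A two-regime example is solved in closed form.
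\end{abstract}

\noindent{\bf Key words:} Q-learning, Policy iteration, LQ problems with regime switching, Stochastic optimal control.

\section{Introduction}

A controlled system that jumps at random between several modes is commonly modeled by letting a Markov chain select its coefficients. Portfolio selection in a market with changing conditions is a standard example \cite{ZY}. When the dynamics are linear and the cost is quadratic (LQ), the optimal feedback is described by coupled generalized algebraic Riccati equations (CGAREs) \cite{LZA,WLZ}.

Riccati equations of this kind can be solved by policy iteration. Kleinman \cite{Kl} proved its convergence for deterministic systems. Wonham \cite{Wo} treated Riccati equations of stochastic control, and Damm and Hinrichsen \cite{DH} gave a general analysis based on resolvent positive operators. The usual proof has three parts. A Lyapunov theorem shows that each new gain is stabilizing, a Lyapunov equation for the difference of consecutive iterates gives monotonicity, and a verification theorem shows that the limit is optimal. The Lyapunov theorem remains the basis of the stability arguments in recent work \cite{CWC,HT,WLF}.

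Reinforcement learning replaces the Lyapunov equations by identities along trajectories. Jiang and Jiang \cite{JJ} developed an off-policy method for deterministic systems, and Li et al.\ \cite{LLPX} an on-policy method for stochastic ones. Zhang, Li, Li and Xu \cite{Z1} proposed on-policy and off-policy Q-learning for systems with regime switching. Their main results \cite[Theorems 3.4 and 3.5]{Z1} state that all gains are stabilizers and that the Q-matrices and gains converge to the optimal ones. They follow the three steps above, importing the coupled Lyapunov theorem and the verification theorem from \cite{EA,LZA}. They then show that each algorithm is equivalent to the Lyapunov iteration, using It\^o's formula in one direction and a small-time limit in the other. A revised version \cite{Z2} adds exploration and multiple behavior policies, and keeps the same proof for the Lyapunov iteration.

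This paper derives the results of \cite{Z1} from a single identity. Throughout, the running cost is positive definite, an initial stabilizer is given, and expectations are exact. The contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item Stability and monotonicity are obtained together, from one inequality (Theorem \ref{thm:stab}). No equation for the difference of iterates is needed. The Lyapunov equations are solved by counting dimensions, without spectral theory, positive operators or exponential estimates. Optimality follows from the same identity (Theorem \ref{thm:conv}).
\item For behavior controls of finite cost, both directions of the equivalence between off-policy evaluation and the Lyapunov equation come from one line, with no small-time limit (Lemma \ref{lem:res}). That line also gives a necessary and sufficient condition for uniqueness that does not depend on the stabilizer being evaluated. It applies to the exploratory algorithm of \cite{Z2} as well.
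\item The role of the hypotheses is made precise. With the Q-matrices defined as in \cite{Z1}, as Q-functions of the evaluated costs, both main theorems are proved with no rank assumption (Theorems \ref{thm:on} and \ref{thm:off}(a)). Under the off-policy rank condition these matrices are the only solutions (Theorem \ref{thm:off}(b)). If the theorems are read as statements about arbitrary solutions, with no rank condition, they are false (Remark \ref{rem:on} and Section \ref{sec:ex}). That a single feedback cannot identify the Q-matrices is also noted in \cite{Z2}.
\end{enumerate}

Several of the ideas are classical. Comparing the costs of successive policies goes back to Howard \cite{Ho}. The closest continuous-time arguments that we know are deterministic. Lee and Sutton \cite{LS} work with policies of finite cost, assuming that an optimal policy exists and that the Hamilton--Jacobi--Bellman equation has a unique solution. Reis \cite{Re} obtains monotonicity by integrating along trajectories. The passage from square integrability to mean-square decay is standard; see \cite{WLZ} for stability with regime switching. A sufficient rank condition that is independent of the iteration appears in \cite{JJ} for deterministic systems, and a related excitation condition for games appears in \cite{WLF}. What is offered here is the reduction of the whole proof to one identity, together with the residual argument of Lemma \ref{lem:res}.

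Section \ref{sec:form} formulates the problem and proves three lemmas. Section \ref{sec:main} treats the Lyapunov iteration and the two algorithms. Section \ref{sec:ex} contains the example, and Section \ref{sec:concl} concludes.

\section{Notation and Formulation}\label{sec:form}

Write $\mathcal S^n$ for the symmetric $n\times n$ matrices and $|v|_M^2=v^\top Mv$. Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\mathcal M=\{1,\dots,m\}$ with generator $(\pi_{kj})$. The filtration is their augmented natural filtration, possibly enlarged by exploration noise independent of both. The state in $\R^n$ satisfies
\begin{equation}\label{eq:sys}
dX=(A_{\alpha_s}X+B_{\alpha_s}u)\,ds+(C_{\alpha_s}X+D_{\alpha_s}u)\,dW,\qquad X(t)=x,\quad \alpha_t=k,
\end{equation}
and $\E$ denotes expectation for these initial data. A \emph{control} is a progressively measurable $\R^r$-valued process with $\E\int_t^T|u|^2ds<\infty$ for every finite $T$. Its state is continuous and satisfies the standard bound $\E\sup_{[t,T]}|X|^2<\infty$. The cost is
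\[
J(t,x,k;u)=\E\int_t^\infty \ell(X,u,\alpha_s)\,ds,\qquad \ell(x,u,k)=x^\top N_kx+2u^\top S_kx+u^\top R_ku .
\]
We always assume $R_k>0$ and $N_k-S_k^\top R_k^{-1}S_k>0$. Equivalently, for some $c>0$,
\begin{equation}\label{eq:coer}
\ell(x,u,k)\ge c\,(|x|^2+|u|^2).
\end{equation}

\begin{definition}
A control is \emph{stabilizing} if $\E|X(T)|^2\to0$ as $T\to\infty$. It is \emph{admissible} if, in addition, $\E\int_t^\infty|u|^2ds<\infty$. A \emph{gain} is a tuple $K=(K_1,\dots,K_m)$ of $r\times n$ matrices. It acts by the feedback $u=K_{\alpha_s}X$, whose cost is written $J(t,x,k;K)$. It is a \emph{stabilizer} if this feedback is stabilizing for all initial data.
\end{definition}

\noindent{\bf Problem (LQ-RS).} Minimize $J(t,x,k;u)$ over admissible controls. The infimum is denoted by $V(t,x,k)$.
\medskip

We regard the elements of the finite-dimensional spaces $\cP=(\mathcal S^n)^m$ and $\cQ=(\mathcal S^{n+r})^m$ as quadratic forms:
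\[
P(x,k)=x^\top P_kx,\qquad Q(x,u,k)=x^\top Q_{kxx}x+2u^\top Q_{kux}x+u^\top Q_{kuu}u .
\]
Thus $\ell\in\cQ$, and $\cP\subset\cQ$ consists of the forms that do not depend on $u$. Matrix inequalities are meant in every regime. For a gain $K$, define $Q[K]\in\cP$ by
\[
Q[K](x,k)=Q(x,K_kx,k).
\]
Inside a time integral, a form is evaluated at $(X(s),u(s),\alpha_s)$. Under the feedback $K$, the forms $Q$ and $Q[K]$ give the same integrand.

Define the linear map $\cL:\cP\to\cQ$ and the Hamiltonian $H$ by
\begin{gather*}
(\cL P)(x,u,k)=2x^\top P_k(A_kx+B_ku)+|C_kx+D_ku|^2_{P_k}+\sum_{j}\pi_{kj}\,x^\top P_jx,\\
H(P)=\ell+\cL P .
\end{gather*}
The blocks of $H(P)$ are
\begin{align*}
H(P)_{kxx}&=A_k^\top P_k+P_kA_k+C_k^\top P_kC_k+\textstyle\sum_j\pi_{kj}P_j+N_k,\\
H(P)_{kux}&=B_k^\top P_k+D_k^\top P_kC_k+S_k,\qquad H(P)_{kuu}=R_k+D_k^\top P_kD_k .
\end{align*}
When the $uu$-blocks of $Q$ are invertible, put $\Gamma(Q)_k=-Q_{kuu}^{-1}Q_{kux}$. If $P\ge0$, then $H(P)_{kuu}>0$, and completing the square gives
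\begin{equation}\label{eq:square}
H(P)(x,u,k)=H(P)[K](x,k)+|u-K_kx|^2_{H(P)_{kuu}},\qquad K=\Gamma(H(P)).
\end{equation}
Here $H(P)[K]_k$ is the Schur complement of the $uu$-block. Setting it to zero gives the CGAREs of \cite{Z1}, which therefore read
\begin{equation}\label{eq:are}
H(P)[\Gamma(H(P))]=0 .
\end{equation}

The first lemma is the identity on which the paper rests.

\begin{lemma}
For every $P\in\cP$, every control and every finite $T\ge t$,
\begin{equation}\label{eq:ito}
\E P(X(T),\alpha_T)=P(x,k)+\E\int_t^T\cL P\,ds .
\end{equation}
Equivalently,
\begin{equation}\label{eq:key}
\E\int_t^T\ell\,ds+\E P(X(T),\alpha_T)=P(x,k)+\E\int_t^TH(P)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula with Markov switching \cite{MY} states that $P(X(s),\alpha_s)-P(x,k)-\int_t^s\cL P\,d\tau$ is a local martingale starting at zero. On $[t,T]$ it is dominated by a constant times the integrable variable $\sup_{[t,T]}|X|^2+\int_t^T|u|^2ds$, so its mean is zero.
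\end{proof}

\begin{lemma}\label{lem:fin}
A control of finite cost is admissible, and for every $P\in\cP$ it satisfies
\begin{equation}\label{eq:inf}
J(t,x,k;u)=P(x,k)+\E\int_t^\infty H(P)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:coer}, $\E\int_t^\infty(|X|^2+|u|^2)\,ds<\infty$, so every form in $\cQ$ is integrable along the trajectory. By \eqref{eq:ito} with $P_k=I_n$, the function $T\mapsto\E|X(T)|^2$ has a limit at infinity. This function is integrable, so the limit is zero. Now let $T\to\infty$ in \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $K$ be a gain.
\begin{enumerate}[label=\rm(\alph*)]
\item If $K$ is a stabilizer, then $H(P)[K]=0$ has a unique solution $P^K\in\cP$. Moreover, $P^K(x,k)=J(t,x,k;K)$ and $P^K>0$.
\item If $H(P)[K]\le0$ for some $P\ge0$, then $K$ is a stabilizer and $P^K\le P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the system with the feedback $K$.

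(a) If $(\cL P)[K]=0$, letting $T\to\infty$ in \eqref{eq:ito} gives $P=0$. So the linear map $P\mapsto(\cL P)[K]$ of $\cP$ into itself is injective, hence bijective. Thus $(\cL P)[K]=-\ell[K]$ has a unique solution $P^K$. Letting $T\to\infty$ in \eqref{eq:key} gives $P^K(x,k)=J(t,x,k;K)$. For $x\ne0$ this is positive, by \eqref{eq:coer} and the continuity of $X$.

(b) By \eqref{eq:key}, $\E\int_t^T\ell\,ds\le P(x,k)$ for all $T$, so $J(t,x,k;K)\le P(x,k)<\infty$. Then $K$ is a stabilizer by Lemma \ref{lem:fin}, and $P^K\le P$ by (a).
\end{proof}

\section{Q-learning Method for Problem (LQ-RS)}\label{sec:main}

We first treat the model-based iteration and then the two algorithms. In all three, $K^{(0)}$ is a given stabilizer.

\subsection{Lyapunov Iteration Scheme}

For $i=0,1,2,\dots$, the scheme of \cite{Z1} consists of two steps.
\begin{enumerate}[label=(\arabic*)]
\item {\bf Lyapunov recursion.} Find $P^{(i+1)}\in\cP$ such that
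\begin{equation}\label{eq:lyap}
H(P^{(i+1)})[K^{(i)}]=0 .
\end{equation}
\item {\bf Policy improvement.} Set $K^{(i+1)}=\Gamma(H(P^{(i+1)}))$.
\end{enumerate}

\begin{theorem}\label{thm:stab}
Let $K^{(0)}$ be a stabilizer. For every $i\ge0$, the gain $K^{(i)}$ is a stabilizer, \eqref{eq:lyap} has a unique solution, and $0<P^{(i+2)}\le P^{(i+1)}$.
\end{theorem}

\begin{proof}
If $K^{(i)}$ is a stabilizer, Lemma \ref{lem:comp}(a) gives the unique solution $P^{(i+1)}=P^{K^{(i)}}>0$. By \eqref{eq:square},
\[
H(P^{(i+1)})[K^{(i+1)}]\le H(P^{(i+1)})[K^{(i)}]=0 .
\]
By Lemma \ref{lem:comp}(b), $K^{(i+1)}$ is a stabilizer and $P^{(i+2)}\le P^{(i+1)}$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $K^{(0)}$ be a stabilizer. Then $P^{(i)}$ converges to a limit $P^*>0$, which is the only positive semidefinite solution of the CGAREs \eqref{eq:are}. The gains converge to the stabilizer $K^*=\Gamma(H(P^*))$. Its feedback is the unique optimal control, and $V(t,x,k)=x^\top P_k^*x$.
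\end{theorem}

\begin{proof}
Being nonincreasing and nonnegative, $P^{(i)}$ converges to some $P^*\ge0$. By continuity $K^{(i)}\to K^*$, and \eqref{eq:lyap} gives $H(P^*)[K^*]=0$, which is \eqref{eq:are}.

By Lemma \ref{lem:comp}, $K^*$ is a stabilizer and $P^*=P^{K^*}>0$. Its feedback has finite cost and so is admissible. For every control of finite cost, \eqref{eq:inf} and \eqref{eq:square} give
\[
J(t,x,k;u)=P^*(x,k)+\E\int_t^\infty|u-K^*_{\alpha_s}X|^2_{H(P^*)_{\alpha_suu}}\,ds .
\]
Hence $V=P^*$, and the minimum is attained exactly when $u=K^*_{\alpha_s}X$ almost everywhere. This paragraph applies to any positive semidefinite solution of \eqref{eq:are}, so every such solution equals $V$.
\end{proof}

\subsection{On-Policy Q-Learning Algorithm for Problem (LQ-RS)}

The Q-function of $P\in\cP$, as defined in \cite{Z1}, is
\[
\bQ(P)=P+H(P)\in\cQ .
\]
Adding $P$ changes only the $xx$-blocks, so
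\begin{equation}\label{eq:Q}
\Gamma(\bQ(P))=\Gamma(H(P)),\qquad \bQ(P)[K]=P+H(P)[K].
\end{equation}
Step $i$ of the on-policy algorithm runs the system with $K^{(i)}$, uses the evaluation identity
\begin{equation}\label{eq:on}
\bQ^{(i+1)}[K^{(i)}](x,k)=J(t,x,k;K^{(i)}),\qquad x\in\R^n,\ k\in\mathcal M,
\end{equation}
and sets $K^{(i+1)}=\Gamma(\bQ^{(i+1)})$. In \cite{Z1}, $\bQ^{(i+1)}$ denotes $\bQ(P^{(i+1)})$, where $P^{(i+1)}$ represents the cost on the right of \eqref{eq:on}. With this convention, the next result is \cite[Lemma 3.3 and Theorem 3.4]{Z1}.

\begin{theorem}\label{thm:on}
Let $K^{(0)}$ be a stabilizer, and let $\bQ^{(i+1)}$ be the Q-function of the cost of $K^{(i)}$. Then \eqref{eq:on} holds, and the algorithm has the same iterates $P^{(i+1)}$, $K^{(i+1)}$ as the Lyapunov Iteration Scheme. All its gains are stabilizers,
\[
\bQ^{(i)}\to\bQ^*:=\bQ(P^*),\qquad \Gamma(\bQ^{(i)})\to\Gamma(\bQ^*)=K^*,
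\]
and the feedback with gain $\Gamma(\bQ^*)$ is the optimal control.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:comp}(a), the cost of a stabilizer $K^{(i)}$ is the solution of \eqref{eq:lyap}. By \eqref{eq:Q}, its Q-function satisfies \eqref{eq:on} and yields the same next gain as the Lyapunov Iteration Scheme. Now use induction, Theorems \ref{thm:stab} and \ref{thm:conv}, and the continuity of $\bQ$.
\end{proof}

\begin{remark}\label{rem:on}
The convention cannot be dropped. The form $P^{(i+1)}(x,k)+|u-K_k^{(i)}x|^2$ also satisfies \eqref{eq:on}, and $\Gamma$ sends it back to $K^{(i)}$. Choosing this solution would keep the iteration at $K^{(0)}$ forever. Thus \eqref{eq:on} determines $P^{(i+1)}$, but passing to $\bQ(P^{(i+1)})$ requires either the coefficients or further data. Remark \ref{rem:expl} treats the case of further data.
\end{remark}

\subsection{Off-Policy Q-Learning Algorithm for Problem (LQ-RS)}

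An \emph{experiment} is a triple $e=(x,k,u)$, where the behavior control $u$ has finite cost from $(t,x,k)$. Finite cost is needed for the identity below to make sense. Write $\langle M\rangle_e=\E\int_t^\infty M\,ds$ for $M\in\cQ$.

For a target gain $K$, the off-policy identity of \cite{Z1} in the unknown $Q\in\cQ$ is
\begin{equation}\label{eq:off}
Q[K](x,k)+\langle Q-Q[K]\rangle_e=J(t,x,k;u).
\end{equation}
In \cite{Z1} the integrand is written in the expanded form
\[
(Q-Q[K])(x,u,k)=2(u-K_kx)^\top Q_{kux}x+(u-K_kx)^\top Q_{kuu}(u+K_kx).
\]
Step $i$ of the algorithm solves \eqref{eq:off} for $Q=\bQ^{(i+1)}$, with $K=K^{(i)}$ and $e$ ranging over a family $\mathcal E_i$ of experiments. It then sets $K^{(i+1)}=\Gamma(\bQ^{(i+1)})$. The family may be the same at every step.

Call a family $\mathcal E$ \emph{exciting} if $M=0$ is the only $M\in\cQ$ with $\langle M\rangle_e=0$ for all $e\in\mathcal E$. This is a rank condition on the data alone.

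\begin{lemma}\label{lem:res}
Let $K$ be a stabilizer and $\mathcal E$ a family of experiments. Then $\bQ(P^K)$ satisfies \eqref{eq:off} for every $e\in\mathcal E$. It is the only such element of $\cQ$ if and only if $\mathcal E$ is exciting.
\end{lemma}

\begin{proof}
Given any $Q\in\cQ$, apply \eqref{eq:inf} with $P=Q[K]$. This turns \eqref{eq:off} into
\[
\langle\mathcal T(Q)\rangle_e=0,\qquad\text{where}\quad \mathcal T(Q)=Q-\bQ(Q[K]).
\]
By \eqref{eq:Q}, the Bellman residual $\mathcal T(Q)$ vanishes exactly when $Q=\bQ(P)$ with $H(P)[K]=0$, that is, when $Q=\bQ(P^K)$. So $\mathcal T$ is an affine map of $\cQ$ into itself with exactly one zero, and is therefore bijective. It maps the solution set of \eqref{eq:off} onto $\{M:\langle M\rangle_e=0\text{ for all }e\in\mathcal E\}$. Both claims follow.
\end{proof}

\begin{theorem}\label{thm:off}
Let $K^{(0)}$ be a stabilizer, and let $\mathcal E_0,\mathcal E_1,\dots$ be families of experiments.
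\begin{enumerate}[label=\rm(\alph*)]
\item The matrices $\bQ^{(i+1)}=\bQ(P^{(i+1)})$ of Theorem \ref{thm:on} satisfy the off-policy identity at every step. All the gains $\Gamma(\bQ^{(i)})$ are stabilizers, $\bQ^{(i)}\to\bQ^*$, and the gains converge to the optimal gain $\Gamma(\bQ^*)$.
\item If every $\mathcal E_i$ is exciting, these matrices are the only solutions in $\cQ$. The algorithm then produces them without using the coefficients of \eqref{eq:sys} or the generator of $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:res} to $K^{(0)},K^{(1)},\dots$ in turn, and use Theorem \ref{thm:on}.
\end{proof}

Part (a) is \cite[Theorem 3.5]{Z1}. To implement the algorithm, \cite[Assumption 3.2]{Z1} requires the linear system \eqref{eq:off} to have full column rank at each step. With exact integrals and expectations in place of sample sums, Lemma \ref{lem:res} shows that this assumption is equivalent to the hypothesis of (b). For a fixed data set, full rank at one step thus implies full rank at every step.

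\begin{remark}\label{rem:expl}
The revised on-policy algorithm of \cite{Z2} uses $u=K^{(i)}_{\alpha_s}X+\omega$, where $\omega$ is square integrable and vanishes after time $t+\Delta t$. After that time $H(P^{(i+1)})$ vanishes along the trajectory, so $u$ has finite cost by \eqref{eq:key}. The evaluation identity of that algorithm is \eqref{eq:off} for these experiments. Hence Theorem \ref{thm:off} covers it too.
\end{remark}

\section{Numerical Example}\label{sec:ex}

The following example can be checked by hand. Take $n=r=1$, $m=2$, $\pi_{12}=\pi_{21}=1$, and
\[
A_k=-1,\quad B_k=C_k=R_k=1,\quad D_k=0,\quad (N_1,N_2)=(2,5),\quad (S_1,S_2)=(-1,-2).
\]
Then $N_k-S_k^2=1>0$ and
\[
H(P)(x,u,k)=(P_{3-k}-2P_k+N_k)x^2+2(P_k+S_k)xu+u^2 .
\]
For $P_\delta=(2+\delta,\,3+\delta)$ this becomes
\[
H(P_\delta)=(x+u)^2+\delta(2xu-x^2),\qquad \Gamma(H(P_\delta))=-(1+\delta,\,1+\delta).
\]
So $P^*=(2,3)$ and $K^*=(-1,-1)$.

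(1) Start from $K^{(0)}=0$. Since $H(P_\delta)[0]=0$ for $\delta=1$, this is a stabilizer by Lemma \ref{lem:comp}(b), and $P^{(1)}=(3,4)$. The iterates are $P^{(i)}=P_{\delta_i}$, where $\delta_1=1$ and $\delta_{i+1}=\delta_i^2/(3+2\delta_i)$. The recursion squares $1+3/\delta_i$, so
\[
\delta_i=\frac{3}{2^{2^i}-1}=1,\ \frac15,\ \frac1{85},\ \frac1{21845},\ \dots
\]

(2) Use the stabilizing feedbacks $u=bX$ with $b\in\{0,-1,-2\}$, started from $x=1$ in each regime. Fix $M\in\cQ$ and $b$. By \eqref{eq:ito}, the two numbers $Y_k=\langle M\rangle_{(1,k,bX)}$ are the solution of
\[
(2-2b)Y_k-Y_{3-k}=M(1,b,k),\qquad k=1,2.
\]
If all six integrals vanish, each quadratic polynomial $M(1,\cdot,k)$ has three roots, so $M=0$. These six experiments are therefore exciting, and the off-policy algorithm recovers the iterates in (1).

(3) Now use only the behavior control $u=0$, with the target gain $K^{(0)}=0$. Then \eqref{eq:on} and \eqref{eq:off} both reduce to $Q[0]=(3,4)$. Since
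\[
\bQ(P_\delta)(x,u,k)=P_k^*x^2+(x+u)^2+2\delta xu,
\]
every $\bQ(P_\delta)$ is a solution. The choice $\delta=-1$ has $P_\delta=(1,2)>0$ and returns the nonoptimal gain $0$ at every step. So requiring the unknown to have the form $\bQ(P)$ with $P>0$ can replace neither the convention in Theorem \ref{thm:on} nor the hypothesis of Theorem \ref{thm:off}(b).

\section{Conclusion}\label{sec:concl}

For a positive definite running cost and a stabilizing initial gain, the identity \eqref{eq:key} yields the stability, monotonicity, convergence and optimality of policy iteration with regime switching. For behavior controls of finite cost, it also shows that exact off-policy evaluation determines the Q-matrices precisely when the data are exciting. Errors caused by finite samples, time discretization and truncation of the horizon are not treated here.

\end{document}
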